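# Exact Degrees of Freedom of Dirty Paper Coding and Two-User Broadcasting under Partial Phase and Amplitude Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the high-SNR gain of interference pre-cancellation depends on the separate accuracies with which the transmitter knows the phase and the amplitude of the fading. The fading is iid and known at the receivers. The phase and log-amplitude errors are independent and uniform, with variances of order $P^{-\alpha}$ and $P^{-\beta}$, where $P$ is the transmit power and $\alpha,\beta\in[0,1]$.

For the dirty paper channel with circularly symmetric Gaussian interference of power at least $P$, the pre-log of capacity is $\min\{\beta,\max\{\alpha,\beta/2\}\}$. Thus, when the amplitude is known, phase estimates add no degrees of freedom until their error falls below $P^{-1/4}$.

For the two-antenna, two-user broadcast channel with nominal coefficients in general position, we find the whole degrees-of-freedom region, for arbitrary exponents at each user. When both users have the exponents $(\alpha,\beta)$, the sum degrees of freedom are $1+\max\{\min\{\alpha,\beta\},(\alpha+\beta)/4\}$. The converses combine a multi-scale form of the aligned image sets argument with the Kakeya theorem of Wang and Zahl.

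## I. Introduction

Base stations that share their data can cancel one another's interference before it reaches a user. They can do so only as far as they know the channel, and they rarely know all of it equally well. Amplitudes follow from power reports, while phases must be tracked across separate oscillators. This paper determines what each kind of knowledge is worth at high SNR.

The basic model of pre-cancellation is the Gel'fand–Pinsker channel [2]. In its Gaussian version, known interference costs nothing [3]. When the interference is multiplied by fading known only at the receiver, capacity is given by an optimization that is hard to evaluate [4]. Bounds for uncertain interference appear in [5], [6], [7]. Rini and Shamai [1] studied real interference under two extreme laws of the phase, one two-valued and one uniform. Our starting point is the range between these extremes, where the phase is known with some accuracy.

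The same question arises when two cooperating antennas serve two users. Lapidoth, Shamai and Wigger [8] conjectured that any fixed channel uncertainty reduces the sum Degrees of Freedom (DoF) from two to one. Davoodi and Jafar [9] proved this for bounded densities and showed that errors of variance $P^{-\alpha}$ leave $1+\alpha$ DoF. Unequal links are treated in [10].

These results describe the uncertainty of a coefficient by one exponent. If the phase and the amplitude have different exponents $\alpha$ and $\beta$, zero-forcing with rate splitting attains $1+\min\{\alpha,\beta\}$. The counting argument of [9] uses only the peak density and gives the upper bound $1+(\alpha+\beta)/2$. Cooperation without phase alignment is studied in [11], [12], and [11] leaves both its DoF and the use of partial phase information as open problems.

We obtain matching bounds for iid fading with independent uniform errors.

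- For the dirty paper channel with Gaussian interference of power $Q\ge P$, the pre-log is $(1+\min\{\alpha,\beta\})/2$ if the interference is real. It is $\min\{\beta,\max\{\alpha,\beta/2\}\}$ if the interference is circularly symmetric (Th. 8).
- For the two-user broadcast channel in general position, we determine the DoF region for all four exponents (Th. 11). With the same exponents at both users, the value $1+\min\{\alpha,\beta\}$ is optimal exactly when neither exponent exceeds three times the other (Cor. 12).

The inner bounds confine the interference to one real dimension. Related uses of a single real dimension appear in [1] and in the asymmetric complex signaling of [13]. The two users alternate roles under a common message, as in [14].

The outer bounds rest on a geometric fact. As the less accurate parameter varies, each input traces a curve in the three-dimensional space of outputs and fading values. A change of variables makes all these curves straight lines, so that interference alignment becomes overlap of tubes in $\mathbb R^3$. The theorem of Wang and Zahl [15] bounds this overlap by the clustering of tubes in convex sets, which we can compute.

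Section II defines the channels and Section III states the results we use. Section IV gives two entropy inequalities. Sections V and VI treat the dirty paper channel and the broadcast channel. Section VII gives numerical examples and Section VIII concludes. The longer proofs are in the Appendix.

## II. Channels with Phase and Amplitude Fading

A fading coefficient with nominal value $\hat g\in\mathbb C\setminus\{0\}$ and exponents $(\alpha,\beta)\in[0,1]^2$ is
$$G=\hat g\,e^{A+i\theta},\qquad \theta\sim\mathrm{Unif}[-\pi P^{-\alpha/2},\pi P^{-\alpha/2}],\quad A\sim \mathrm{Unif}[-P^{-\beta/2},P^{-\beta/2}]. \tag{1}$$
The errors $A$ and $\theta$ are independent of each other, across time and across receivers. Each receiver knows its own coefficients. The transmitter knows only their law, and $\hat g$ does not depend on $P$.

In the *Dirty Paper Channel* (DPC) the output is
$$Y_t=X_t+G_tS_t+Z_t,\qquad t=1,\dots,n.$$
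The interference $S^n$ is known non-causally at the transmitter. It is iid $\mathcal N(0,Q)$ (the real case) or $\mathcal{CN}(0,Q)$ (the complex case), with any $Q=Q(P)\ge P$. The capacity is denoted by $C$.

In the *Broadcast Channel* (BC), a transmitter with two antennas sends independent messages $W_1,W_2$, and receiver $k$ observes
$$Y_{kt}=X_{1t}+G_{kt}X_{2t}+Z_{kt},\qquad k=1,2.$$
Here $G_{kt}$ has nominal value $\hat g_k$ and exponents $(\alpha_k,\beta_k)$. The BC is in *general position* if $|\hat g_1|\ne|\hat g_2|$ and $\hat g_1/\hat g_2\notin\mathbb R$. The DoF region $\mathcal D$ is the set of limits of $(R_1,R_2)/\log P$ over achievable rate pairs, as $P\to\infty$.

In both channels the noise is iid $\mathcal{CN}(0,1)$ and each complex input has average power at most $P$.

Logarithms are binary, and $j=3-k$ always denotes the other user. We write
$$L=\tfrac12\log P,\quad a_k=\min\{\alpha_k,\beta_k\},\quad b_k=\max\{\alpha_k,\beta_k\},\quad \ell_k=a_kL,\quad m_k=b_kL .$$
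For $z\in\mathbb C$, let $[z]_\sigma=\lfloor 2^{-\sigma}z\rfloor$, with real and imaginary parts rounded separately, and let $[z]=[z]_0$. This notation acts componentwise on vectors. For sequences, $[z^n]_\sigma=([z_t]_{\sigma_t})_t$. The bounds implicit in $O(\cdot)$, $o(\cdot)$, $\gtrsim$ and $\asymp$ refer to large $P$ and are uniform in $n$, in $Q$ and in the code.

## III. Related Results

The inner bounds use two standard coding theorems.

**Theorem 1. Coding with Two-Sided State Information [2], [4].** In the DPC, the rate $I(U;Y|G)-I(U;S)$ is achievable for every $P_{U,X|S}$ with $\mathbb E|X|^2\le P$.

**Theorem 2. Marton's Region with Independent Layers [17].** Let $\mathbf V_0,\mathbf V_1,\mathbf V_2$ be independent, and let the BC input be a function of them that meets the power constraint. Then every rate pair satisfying
$$R_k\le I(\mathbf V_0,\mathbf V_k;Y_k|G_k),\qquad R_1+R_2\le I(\mathbf V_0,\mathbf V_k;Y_k|G_k)+I(\mathbf V_j;Y_j|\mathbf V_0,G_j)$$
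for $k=1,2$ is achievable.

By applying Th. 2 to blocks of channel uses, each information term may be averaged over finitely many input laws.

The outer bounds use one result from geometry. A $\delta$-tube is the $\delta$-neighbourhood of a unit segment in $\mathbb R^3$. Two $\delta$-tubes are *essentially distinct* if they share at most half of their volume.

**Theorem 3. Kakeya Estimate in $\mathbb R^3$ [15, Cor. 1.10].** For every $\varepsilon>0$ there is $K$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a family of essentially distinct $\delta$-tubes in the unit ball, each of volume $v_\delta$. Suppose that every convex set $\mathcal K$ contains at most $\gamma\,\mathrm{vol}(\mathcal K)/v_\delta$ of them. If each $T\in\mathbb T$ has a measurable subset $Y(T)$ of volume at least $\lambda v_\delta$, then
$$\mathrm{vol}\Big(\bigcup_{T\in\mathbb T}Y(T)\Big)\ge\delta^{\varepsilon}\lambda^K\gamma^{-1}\,|\mathbb T|\,v_\delta .$$

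A streamlined proof of the Kakeya theorem is given in [16].

## IV. Two Entropy Inequalities

The two converses share one setting. Let $\omega$ be the data known to the transmitter, and let $\nu$ be its law. In the BC, $\omega=(W_1,W_2)$. Write $\mathbf X_t=(X_{1t},X_{2t})$, let $M_{kt}=X_{1t}+G_{kt}X_{2t}$ be the noiseless output, and let $\mathbf G$ collect all the fading errors.

The DPC fits this notation with $\omega=(W,S^n)$, $W_1=W$, $G_{1t}=G_t$ and $\mathbf X_t=(X_t,S_t)$. For the DPC we use only $k=1$, and we define a fictitious second output $M_{2t}=S_t$.

Fix a reliable sequence of codes and take $n$ large. Given $[M_k^n]$, the output $Y_k^n$ is a known sequence plus a term of modulus at most $\sqrt2$ plus noise. It therefore carries at most $n\log 3$ further bits, and Fano's inequality gives
$$H(W_k\mid[M_k^n],\mathbf G)=O(n). \tag{2}$$

We use two elementary bounds. First, a complex variable $V$ satisfies $H([V])\le\log(1+\mathbb E|V|^2)+O(1)$, and the logarithm is halved if $V$ is real. By concavity, $H([X^n]_L)=O(n)$ for each input sequence of power at most $P$. Second, if $V$ lies in a known set of diameter $O(2^\sigma)$, with $\sigma\ge0$, then $H([V])\le2\sigma+O(1)$. For real $V$ this bound is $\sigma+O(1)$.

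Put $F_k=(W_k,[\mathbf X^n]_L,[M_k^n])$. By (2) and the second bound,
$$H(F_k|\mathbf G)\le H([\mathbf X^n]_L)+2nL+O(n). \tag{3}$$
Following [9], define the *aligned image set*
$$\mathcal A_k(\omega,\mathbf G)=\{\omega':F_k(\omega',\mathbf G)=F_k(\omega,\mathbf G)\}.$$
Since $F_k$ is discrete, this set has positive $\nu$-measure almost surely.

We now record how far apart aligned inputs are. For a pair $(\omega,\omega')$, let $(D_{1t},D_{2t})=\mathbf X_t(\omega)-\mathbf X_t(\omega')$. The *level* of the pair at time $t$, for receiver $k$, is the smallest $\rho\in\{\ell_k,\ell_k+1,\dots\}$ with $|D_{2t}|\le2^{\rho+2}$.

Given $(\omega,\mathbf G)$, draw $\omega_k'$ from $\nu$ conditioned on $\mathcal A_k$, independently for each receiver. Let $\rho_{kt}$ be the level of $(\omega,\omega_k')$. Aligned inputs have the same $[\mathbf X^n]_L$, so $\ell_k\le\rho_{kt}\le L$. The list $\Xi$ of all the levels thus takes at most $J=(L+1)^{2n}$ values. Finally, let
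$$T_k=(\Xi,\,W_k,\,[\mathbf X^n]_{\rho_k}).$$

The first inequality says that a receiver which cannot resolve the input must spend the fine digits of its output on interference.

**Lemma 4. Saturation of the Fine Scales.** Let $\sigma^n\in[0,\infty)^n$ be any function of $\Xi$, and put
$$\psi_k(\sigma,\rho)=\min\{\sigma,\rho-\ell_k\}+\min\{\sigma,(\rho-m_k)^+\}.$$
Then
$$H(T_k,[M_k^n]_\sigma\mid\mathbf G)\le H(F_k|\mathbf G)-\mathbb E\sum_t\psi_k(\sigma_t,\rho_{kt})+O(n\log L).$$

*Proof:* See Appendix A. The collision estimate used there goes back to [18] and [9]. The choice of a typical distance is in the spirit of the two-ends reduction of [19]. ∎

The second inequality limits how much more of the coarse digits the other receiver can see.

**Lemma 5. Comparison of the Coarse Scales.** Let $\sigma^n$ be a function of $\Xi$ with $0\le\sigma_t\le\rho_{kt}$. Put $\chi_k(0)=0$ and $\chi_k(h)=\max\{h,2\ell_k\}$ for $h>0$. Then
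$$H(T_k,[M_j^n]_\sigma\mid\mathbf G)\le H(T_k,[M_k^n]_\sigma\mid\mathbf G)+\mathbb E\sum_t\chi_k(\rho_{kt}-\sigma_t)+n\,o(L).$$
In the DPC with $\alpha>\beta$, the function $\chi_1$ may be replaced by the constant $2\ell_1$.

*Proof:* See Appendix B. This is the only use of Th. 3. ∎

Together with (3), the two lemmas give
$$H(T_k,[M_j^n]_\sigma\mid\mathbf G)\le H([\mathbf X^n]_L)+2nL+\mathbb E\sum_t\big(\chi_k(\rho_{kt}-\sigma_t)-\psi_k(\sigma_t,\rho_{kt})\big)+n\,o(L). \tag{4}$$

*Remark.* An error with exponent 1 may be replaced by zero in all our results. Its term in $\psi_k$ vanishes because $\rho\le L$. Lemma 5 uses the randomness of the larger error only, and it is trivial when $\ell_k=L$. The inner bounds are unaffected. In particular, $\beta=1$ covers pure phase fading.

## V. The Dirty Paper Channel

In this section we drop the index $k=1$ and put
$$d_{\mathbb R}=\frac{1+\min\{\alpha,\beta\}}2,\qquad d_{\mathbb C}=\min\Big\{\beta,\max\Big\{\alpha,\frac\beta2\Big\}\Big\}.$$
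Let $d$ denote $d_{\mathbb R}$ in the real case and $d_{\mathbb C}$ in the complex case.

**Theorem 6. Outer Bound.** For $Q\ge P$, we have $C\le d\log P+o(\log P)$.

*Proof:* In both cases $H([\mathbf X^n]_L)\le H([S^n]_L)+O(n)$, and $H([S])\ge h(S)$.

In the complex case, $H([S]_L)\le\log(Q/P)+O(1)$. Hence
$$H([S^n])-H([\mathbf X^n]_L)\ge2nL-O(n).$$
Choose $\sigma_t=(\rho_t-m)^+$, so that $\psi(\sigma_t,\rho_t)=2\sigma_t$ and $\rho_t-\sigma_t\le m$. The message is independent of the interference, so
$$nR+H([S^n])\le H(T,[S^n]_\sigma\mid\mathbf G)+2\,\mathbb E\sum_t\sigma_t+O(n).$$
Inserting (4) gives
$$R\le\max\{m,2\ell\}+o(L).$$
If $\alpha\le\beta$, the right side is $\max\{\alpha,\beta/2\}\log P+o(L)$. If $\alpha>\beta$, the last sentence of Lem. 5 improves the bound to $2\ell+o(L)=\beta\log P+o(L)$.

In the real case, $H([S^n])-H([\mathbf X^n]_L)\ge nL-O(n)$. Since $T$ confines $S_t$ to an interval of length $2^{\rho_t}$,
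$$nR+H([S^n])\le H(T|\mathbf G)+\mathbb E\sum_t\rho_t+O(n).$$
Apply (3) and Lem. 4 with $\sigma_t=\rho_t$, for which $\psi\ge\rho_t-\ell$. This gives $R\le L+\ell+O(\log L)$. ∎

In the inner bound, the receiver decodes a coarse part of the interference. The transmitter either cancels the remainder or sends its complex conjugate.

**Theorem 7. Cancellation and Conjugation Inner Bound.** For $Q\ge P$, we have $C\ge d\log P-O(1)$.

*Proof:* Let $c=\frac12\min\{1,|\hat g|^{-2}\}$ and $\eta\in[0,1]$. Write $S=S'+S''$ with independent Gaussian terms, where $S''$ has power $cP^\eta$. Then $S'$ has power at least $Q/2$.

In the complex case, take $U=S'$ and let $X$ be a function of $S''$. Then $I(U;S)=\log(Q/(cP^\eta))$ and $h(Y|G)\ge h(GS'|G)\ge\log Q-O(1)$. By Th. 1, we can achieve
$$\eta\log P-h(X+GS''+Z\mid G)-O(1).$$
With $\eta=a$ and $X=-\hat gS''$, the entropy term is $O(1)$, and the pre-log is $a$.

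Alternatively, take $\eta=\beta$ and $X=\bar s$, where $s=\hat gS''$. Then
$$X+GS''=2e^{i\theta/2}\,\mathrm{Re}(e^{i\theta/2}s)+(e^A-1)e^{i\theta}s .$$
For every $\theta$, the first term lies on a real line and has power $O(P^\beta)$. The second term has bounded power. The entropy term is thus at most $\frac\beta2\log P+O(1)$, and the pre-log is $\beta/2$. The better of the two choices gives $\max\{a,\beta/2\}=d_{\mathbb C}$.

In the real case, take $\eta=a$, $X=X_0-\hat gS''$ and $U=(X_0,S')$, with an independent $X_0\sim\mathcal{CN}(0,P/2)$. Then
$$h(Y|G)\ge\tfrac12\log(PQ)-O(1),\qquad h(Y|U,G)=O(1),\qquad I(U;S)=\tfrac12\log\frac{Q}{cP^a}.$$
The pre-log is $(1+a)/2$. ∎

**Theorem 8. Pre-Log of the DPC.** For the fading (1) and $Q\ge P$, the ratio $C/\log P$ tends to $d_{\mathbb R}$ for real interference and to $d_{\mathbb C}$ for complex interference, uniformly in $Q$.

*Proof:* Combine Th. 6 and Th. 7. ∎

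For real interference with known amplitude and uniform phase, this recovers the pre-log $1/2$ stated in [1].

## VI. The Broadcast Channel

Let $\mathcal D^*$ be the set of $(d_1,d_2)\in[0,\infty)^2$ for which there are random variables $y_1,y_2$ with
$$0\le y_k\le|\alpha_k-\beta_k|,\qquad y_1y_2=0,$$
such that, for $k=1,2$,
$$d_k\le1-\tfrac12\,\mathbb E\,y_k, \tag{5}$$
$$d_1+d_2\le1+a_k+\tfrac12\,\mathbb E\big[(y_k-a_k)^+-\min\{y_j,a_k\}\big]. \tag{6}$$
In the inner bound, receiver $k$ will see interference of power $P^{y_k}$ in one real dimension.

The four expectations range over the convex hull of a compact set. Hence $\mathcal D^*$ is closed, and finitely supported laws suffice.

**Theorem 9. Outer Bound.** For all exponents and all nonzero nominal coefficients, $\mathcal D\subseteq\mathcal D^*$.

*Proof:* In the BC, $H([\mathbf X^n]_L)=O(n)$. Fix $k$ and a function $\sigma^n$ of $\Xi$ with $0\le\sigma_t\le\rho_{kt}$. Since $T_k$ contains $W_k$ and $\Xi$,
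$$n(R_1+R_2)\le H(T_k,[M_j^n]_\sigma\mid\mathbf G)+H(W_j\mid\Xi,[M_j^n]_\sigma,\mathbf G).$$
The first term is bounded by (4).

For the second term, (2) gives $H(F_j|\mathbf G)\le H([M_j^n]\mid\mathbf G)+O(n)$. Lemma 4 at receiver $j$ then yields
$$H(\Xi,W_j,[M_j^n]_\sigma\mid\mathbf G)\le H([M_j^n]\mid\mathbf G)-\mathbb E\sum_t\psi_j(\sigma_t,\rho_{jt})+n\,o(L).$$
On the other hand,
$$H(\Xi,[M_j^n]_\sigma\mid\mathbf G)\ge H([M_j^n]\mid\mathbf G)-2\,\mathbb E\sum_t\sigma_t-O(n).$$
Subtracting these two bounds and adding (4), we obtain
$$R_1+R_2\le2L+\frac1n\,\mathbb E\sum_tf_t+o(L), \tag{7}$$
where
$$f_t=\chi_k(\rho_{kt}-\sigma_t)+2\sigma_t-\psi_k(\sigma_t,\rho_{kt})-\psi_j(\sigma_t,\rho_{jt}).$$

We now choose $\sigma_t$ from the two levels at time $t$. Dropping $t$, put
$$x_k=\rho_k-\ell_k,\qquad \tilde y_k=\min\{(x_k-x_j)^+,\,m_k-\ell_k\},$$
and similarly for $j$.

*Case $x_k\ge x_j$.* Here $\tilde y_j=0$. Take
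$$\sigma=x_k-\tilde y_k=\max\{x_j,\rho_k-m_k\}\in[0,x_k].$$
The first term of $\psi_k$ equals $\sigma$. So does either the first term of $\psi_j$ or the second term of $\psi_k$. Hence $\psi_k+\psi_j\ge2\sigma$, and
$$f\le\chi_k(\ell_k+\tilde y_k)\le2\ell_k+(\tilde y_k-\ell_k)^+ .$$

*Case $x_k<x_j$.* Here $\tilde y_k=0$. Take $\sigma=\rho_k$, so that the $\chi_k$ term vanishes. Then
$$f\le2\rho_k-x_k-\min\{\rho_k,x_j\}=2\ell_k-\min\{\ell_k,x_j-x_k\}\le2\ell_k-\min\{\ell_k,\tilde y_j\}.$$

In both cases
$$f\le2\ell_k+(\tilde y_k-\ell_k)^+-\min\{\tilde y_j,\ell_k\}. \tag{8}$$

For the individual rates, apply (3) and Lem. 4 with $\sigma_t=\rho_{kt}$. Since $\psi_k\ge x_k\ge\tilde y_k$,
$$nR_k\le H(T_k|\mathbf G)\le2nL-\mathbb E\sum_t\tilde y_{kt}+n\,o(L). \tag{9}$$

Let $y_k=\tilde y_{kt}/L$ at a uniformly random time $t$. This one pair $(y_1,y_2)$ serves for both values of $k$ and satisfies the constraints in the definition of $\mathcal D^*$. Dividing (7)–(9) by $2L=\log P$ gives (5) and (6) up to $o(1)$. Compactness completes the proof. ∎

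**Theorem 10. Aligned Rate Splitting Inner Bound.** In general position, $\mathcal D^*\subseteq\mathcal D$.

*Proof:* The input is the sum of a common signal and two private signals. Each private signal has a part that is zero-forced at the other user. At any time, at most one of them has a second part, which reaches the other user on a real line. This part is a conjugate pair if that user's phase is the less accurate parameter, and a real pair otherwise. The rates are computed in Appendix C. ∎

**Theorem 11. DoF Region of the BC.** For the fading (1), nominal coefficients in general position, and all $(\alpha_1,\beta_1,\alpha_2,\beta_2)\in[0,1]^4$, we have $\mathcal D=\mathcal D^*$.

*Proof:* Combine Th. 9 and Th. 10. ∎

If $\alpha_k=\beta_k$ for both users, then $y_1=y_2=0$. The sum DoF is then $1+\min\{\alpha_1,\alpha_2\}$, as in [9], [10]. The region also takes a simple form when the two users are treated alike.

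**Corollary 12. Simpler Region for Equal Accuracies.** In general position, let both users have the exponents $(\alpha,\beta)$, with minimum $a$ and maximum $b$. Then $\mathcal D$ is the convex hull of
$$(0,0),\qquad(1,0),\qquad(1,a),\qquad\Big(1-\frac{b-a}4,\ \frac b2\Big)$$
and their mirror images in the diagonal. In particular,
$$\max_{\mathcal D}\,(d_1+d_2)=1+\max\Big\{\min\{\alpha,\beta\},\ \frac{\alpha+\beta}4\Big\}.$$

*Proof:* Let $w=b-a$ and $y=y_1+y_2\le w$. Averaging the two bounds (6) gives
$$d_1+d_2\le1+a+\tfrac14\,\mathbb E\big[(y-a)^+-\min\{y,a\}\big]\le1+a+\tfrac14(w-2a)^+ .$$
The choice $y_1=y_2=0$ attains the region $\{d_k\le1,\ d_1+d_2\le1+a\}$. If $w\le2a$, this is the whole of $\mathcal D$, and it contains the fourth listed point.

Suppose $w>2a$. Taking $(y_1,y_2)$ equal to $(w,0)$ or $(0,w)$ with equal probability attains the fourth point. It remains to check the edge joining this point to $(1,a)$.

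Add (5) for $k=1$, (6) for $k=1$ and (6) for $k=2$, with weights $w-2a$, $w-a$ and $a$. Whichever $y_k$ is nonzero, the quantity under $\frac12\mathbb E$ is nonpositive for $y\le a$ and equals $a(y-w)\le0$ for $y\ge a$. Hence
$$(w-2a)d_1+w(d_1+d_2)\le w-2a+w(1+a).$$
Equality holds at both ends of the edge. The mirror edge follows by symmetry. ∎

## VII. Numerical Examples

The table evaluates Th. 8 and Cor. 12 for pure phase fading, that is, for $\beta=1$.

| Phase exponent $\alpha$ | $0$ | $1/5$ | $1/3$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|
| DPC, real interference | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $7/8$ | $1$ |
| DPC, complex interference | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $3/4$ | $1$ |
| BC, sum DoF | $5/4$ | $13/10$ | $4/3$ | $3/2$ | $7/4$ | $2$ |
| BC, conventional rate splitting | $1$ | $6/5$ | $4/3$ | $3/2$ | $7/4$ | $2$ |

With real interference, every increase of $\alpha$ is useful. With complex interference, the pre-log is constant up to $\alpha=1/2$. In the BC, the slope changes from $1/4$ to $1$ at $\alpha=1/3$.

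Theorem 8 also shows how to divide an accuracy budget $\alpha+\beta=B\le1$ for complex interference. The best pre-log is $B/2$. It is attained only by an equal split or by spending everything on the amplitude. The intermediate split $(B/3,2B/3)$ gives only $B/3$.

## VIII. Conclusion

We determined the pre-log of the dirty paper channel with strong Gaussian interference and the DoF region of the two-user broadcast channel in general position, for iid uniform phase and amplitude errors with arbitrary exponents in $[0,1]$. When the two accuracies differ enough, confining the interference to one real dimension does better than cancelling it. The bounds match to within $o(\log P)$. Finite-gap results, fading with memory and channels with more than two users are not covered.

## Appendix

### A. Proof of Lem. 4

Drop the index $k$. Fix a value $\xi$ of $\Xi$. It determines $\rho^n$, $\sigma^n$ and $\Psi_\xi=\sum_t\psi(\sigma_t,\rho_t)$.

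For a fading sequence $g$, give each $\omega$ the *label* $(W,[\mathbf X^n]_\rho,[M^n]_\sigma)$. Call two labels *neighbours* if they have the same message and each of their $6n$ integer coordinates differs by at most a large constant. This relation is symmetric, and each label has at most $c_1^n$ neighbours, for a constant $c_1$. Define two sets:

- $\mathcal A_\xi(\omega,g)$ consists of the $\omega'\in\mathcal A(\omega,g)$ for which $(\omega,\omega')$ has the levels $\rho^n$.
- $\mathcal B_\xi(\omega,g)$ consists of the $\omega'$ whose label is a neighbour of the label of $\omega$.

*Collision estimate.* We claim that for every $\omega$, with the convention $0/0=0$,
$$\mathbb E_{\mathbf G}\,\frac{\nu(\mathcal A_\xi)}{\nu(\mathcal B_\xi)}\le2^{-\Psi_\xi+O(n)}. \tag{10}$$

At time $t$, the two errors are uniform on intervals of length $\asymp2^{-e}$, with $e=\ell$ for one error and $e=m$ for the other. Cut each interval into $\lceil2^{\rho_t-\sigma_t-e}\rceil$ equal pieces. Each piece has length $\asymp\min\{2^{-e},2^{\sigma_t-\rho_t}\}$. This divides the error sequences into boxes.

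For a box $\mathcal I$, let $\mathcal B_{\mathcal I}$ be the set of $\omega'$ that have the same message as $\omega$, have the levels $\rho^n$, and satisfy
$$\inf_{g\in\mathcal I}|D_{1t}+g_tD_{2t}|\le\sqrt2\qquad\text{for all }t.$$
For such $\omega'$, both $D_{1t}$ and $D_{2t}$ are $O(2^{\rho_t})$. Within the box, $g_t$ varies by $O(2^{\sigma_t-\rho_t})$, so $|D_{1t}+g_tD_{2t}|=O(2^{\sigma_t})$ throughout the box. Therefore
$$\mathcal A_\xi(\omega,g)\subseteq\mathcal B_{\mathcal I}\subseteq\mathcal B_\xi(\omega,g)\qquad\text{for all }g\in\mathcal I. \tag{11}$$

Fix $\omega'\in\mathcal B_{\mathcal I}$. If $\rho_t>\ell$, then $|D_{2t}|>2^{\rho_t+1}$, and alignment forces $g_t$ into a fixed disc of radius $2^{-\rho_t}$. Since $|g_t|$ is bounded below, this confines each of the two errors to a set of measure $O(2^{-\rho_t})$. Given the box, the probability of this event for one error is at most
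$$\min\Big\{1,\ \frac{O(2^{-\rho_t})}{\min\{2^{-e},2^{\sigma_t-\rho_t}\}}\Big\}=O\big(2^{-\min\{\sigma_t,(\rho_t-e)^+\}}\big).$$
If $\rho_t=\ell$, the exponent on the right is zero and the bound is trivial.

The errors are independent given the box. Multiplying these bounds and integrating over $\omega'$ gives
$$\mathbb E[\nu(\mathcal A_\xi)\mid\mathcal I]\le2^{-\Psi_\xi+O(n)}\,\nu(\mathcal B_{\mathcal I}).$$
With (11), this proves (10).

*Averaging over the levels.* By the construction of $\Xi$,
$$\Pr(\Xi=\xi\mid\omega,\mathbf G)\le\nu(\mathcal A_\xi)/\nu(\mathcal A).$$
Summing over $\xi$ and using (10), we get
$$\mathbb E\Big[2^{\Psi_\Xi}\,\frac{\nu(\mathcal A)}{\nu(\mathcal B_\Xi)}\Big]\le J\,2^{O(n)}.$$
Since $\mathbb E\log(1/\nu(\mathcal A))=H(F|\mathbf G)$, Jensen's inequality gives
$$\mathbb E\log\frac1{\nu(\mathcal B_\Xi)}\le H(F|\mathbf G)-\mathbb E\,\Psi_\Xi+\log J+O(n). \tag{12}$$

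*Entropy of the label.* For fixed $g$, give each pair consisting of a value $\xi$ and a label the weight
$$\frac{1}{Jc_1^n}\,\nu\{\omega':\text{the label of }\omega'\text{ under }\xi\text{ is a neighbour of this label}\}.$$
These weights sum to at most one. Gibbs' inequality yields
$$H(T,[M^n]_\sigma\mid\mathbf G)\le\mathbb E\log\frac1{\nu(\mathcal B_\Xi)}+\log J+O(n).$$
The lemma follows from (12) and $\log J=O(n\log L)$. ∎

### B. Proof of Lem. 5

We prove a counting bound, convert it into a single-letter entropy bound, and then sum over time.

Write $\ell=\ell_k$. Let $\varphi$ be the larger error of receiver $k$: the phase error if $\alpha_k\le\beta_k$, and the amplitude error otherwise. Let $\mu$ be its uniform law. In the first two steps, the following objects are fixed, and all bounds are uniform in them:

- the other error, so that the coefficient is a function $g(\varphi)$;
- a complex linear form $\Lambda$ on $\mathbb C^2$ with $O(1)$ coefficients;
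- a cube $\mathcal Q\subset\mathbb C^2$ of side $2^h$, where $0\le h\le L$.

Put $\Gamma=2^{\max\{h,2\ell\}}$. In the *special case* where $\varphi$ is the amplitude error and $\Lambda\mathbf x=x_2$, put $\Gamma=2^{2\ell}$ instead.

**Lemma 13. Counting Bound.** For every $\varepsilon>0$ there is $K$ such that the following holds for large $P$. Let $[\Lambda\mathbf x]$ be injective on a set $\mathcal X\subset\mathcal Q$. Let $\mathcal E_\varphi\subset\mathbb Z[i]$ depend measurably on $\varphi$ and have at most $N$ elements, with $N\ge1$. Suppose that
$$\mu\{\varphi:[x_1+g(\varphi)x_2]\in\mathcal E_\varphi\}\ge\lambda\qquad\text{for every }\mathbf x\in\mathcal X,$$
where $0<\lambda\le1$. Then $|\mathcal X|\le P^\varepsilon\lambda^{-K}\,\Gamma N$.

*Proof:* Put $\Delta=2^{-\ell}$ and $R=2^{h-\ell}$. By injectivity, a rectangle with sides $p,q\ge1$ contains $O(pq)$ of the values $\Lambda\mathbf x$. In particular $|\mathcal X|=O(R^2\Delta^{-2})$, which settles the case $R\le P^{\varepsilon/4}$. Assume that $R>P^{\varepsilon/4}$.

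*Straightening.* Split the range of $\varphi$ into four equal intervals. At the cost of a factor 4 in $|\mathcal X|$ and in $\lambda$, we may restrict attention to one of them. Let $\varphi_0$ be its centre and $g_0=g(\varphi_0)$.

Measure $\mathbf x$ from the centre of $\mathcal Q$. For each $\varphi$, this translates all outputs by the same amount. Put $u=x_1+g_0x_2$.

If $\varphi$ is the phase error, let $\tau=\tan\frac{\varphi-\varphi_0}2$ and $v=i(g_0x_2-x_1)$. Then $g(\varphi)=g_0\frac{1+i\tau}{1-i\tau}$, so
$$(1-i\tau)\,(x_1+g(\varphi)x_2)=u+\tau v .$$
If $\varphi$ is the amplitude error, let $\tau=e^{\varphi-\varphi_0}-1$ and $v=g_0x_2$. Then $x_1+g(\varphi)x_2=u+\tau v$.

In both cases $|\tau|\le\Delta/2$ and $d\tau/d\varphi\asymp1$. Set $z=\tau/\Delta$ and $w=\Delta v$. Then $|w|=O(R)$ and
$$\Lambda\mathbf x=c'u+c''w/\Delta,\qquad c',c''=O(1), \tag{13}$$
with $c'=0$ in the special case.

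Each $\mathbf x$ now defines a line $z\mapsto(u+zw,z)$ in $\mathbb C\times\mathbb R$. There is a set $\mathcal Z_{\mathbf x}\subset[-\frac12,\frac12]$ of measure $\gtrsim\lambda$ on which $u+zw$ lies within distance 2 of one of $N$ points. These points depend on $z$ but not on $\mathbf x$. Hence the sets
$$\mathcal Y_{\mathbf x}=\{(y,z):z\in\mathcal Z_{\mathbf x},\ |y-u-zw|\le1\}$$
have a union of volume at most $9\pi N$. It is therefore enough to prove
$$\mathrm{vol}\Big(\bigcup_{\mathbf x}\mathcal Y_{\mathbf x}\Big)\ge c_\varepsilon\,\frac{P^{-\varepsilon/2}\lambda^K\,|\mathcal X|}{\Gamma L} \tag{14}$$
with a constant $c_\varepsilon>0$.

*Selecting tubes.* Divide $\mathcal X$ into classes according to $\lfloor u/R\rfloor$. A point of $\mathcal Y_{\mathbf x}$ determines $u$ to within $O(R)$, so each point is covered by $O(1)$ classes. It suffices to prove (14) for one class. After a translation, $|u|=O(R)$.

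Group the points of the class into cells according to $([u],[w])$. Since $|\mathcal X|=O(P)$, dyadic pigeonholing gives a number $r$ and $\gtrsim|\mathcal X|/(rL)$ cells with between $r$ and $2r$ points each. Keep a constant fraction of these cells, at mutual distance at least a large constant $c_0$. Choose one line from each kept cell.

Apply the map $(y,z)\mapsto(\delta y,z/2)$, where $\delta\asymp1/R$ is small enough that $|\delta u|,|\delta w|\le1/10$. On each chosen line, take the unit segment centred at $z=0$ and form its $\delta$-tube. These tubes lie in the unit ball. Each contains the image of its set $\mathcal Y_{\mathbf x}$, which fills a fraction $\gtrsim\lambda$ of it.

Before scaling, and for $|z|\le2$, two chosen lines are within distance $O(1)$ only on a $z$-interval of length $O(1/c_0)$. The tubes are therefore essentially distinct when $c_0$ is large.

*Clustering in convex sets.* We work in the coordinates before scaling, where each tube has volume $\asymp1$. Let a convex set $\mathcal K$, which we may take to be compact, contain some of the tubes. Let $\mathcal K_0$ be its slice at $z=0$. Since $\mathcal K$ contains points at $z=\pm\frac12$,
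$$\mathrm{vol}(\mathcal K)\ge\mathrm{area}(\mathcal K_0)/3 .$$
The planar convex set $\mathcal K_0$ contains a unit disc. It lies in a rectangle with sides $2\le p\le q$ and $pq=O(\mathrm{area}(\mathcal K_0))$.

Let $(u,w)$ and $(u',w')$ be chosen lines whose tubes lie in $\mathcal K$. Then $u$, $u'$ and $\frac{u+u'}2$ belong to $\mathcal K_0$. Taking the midpoint of $(u+\frac w2,\frac12)$ and $(u'-\frac{w'}2,-\frac12)$ shows that
$$\frac{u+u'}2+\frac{w-w'}4\in\mathcal K_0 .$$
Thus $u-u'$ and $w-w'$ lie in a fixed $O(p)\times O(q)$ rectangle centred at the origin. The same holds for any two points of $\mathcal X$ in the cells of these lines. Also $|u-u'|=O(R)$.

By (13), the values $\Lambda\mathbf x$ of all these points lie in a rectangle of size $O(p/\Delta+R)\times O(q/\Delta)$. The term $R$ is absent in the special case. Since $R/\Delta=2^h$ and $p\ge1$, the number of these points is
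$$O(pq\,\Gamma)=O(\Gamma\,\mathrm{vol}(\mathcal K)).$$
Each cell has at least $r$ points, so the hypothesis of Th. 3 holds with $\gamma=O(\Gamma/r)$.

Finally, $\delta\to0$ as $P\to\infty$, and $\delta\gtrsim P^{-1/2}$. We apply Th. 3 to the $\gtrsim|\mathcal X|/(rL)$ tubes and undo the scaling. The factors $r$ cancel, and we obtain (14). ∎

The next bound allows the input to depend on $\varphi$. This is needed because the levels $\Xi$ depend on the fading.

**Lemma 14. Single-Letter Bound.** For every $\varepsilon>0$ there is $K'$ such that the following holds for large $P$. Let $(\mathbf X,\varphi)$ have any joint law with $\mathbf X\in\mathcal Q$, and let $\kappa=D(P_{\mathbf X,\varphi}\,\|\,P_{\mathbf X}\times\mu)$. Then
$$H([\Lambda\mathbf X])\le H([X_1+g(\varphi)X_2]\mid\varphi)+\log\Gamma+\varepsilon L+K'\kappa .$$

*Proof:* Assume $\varepsilon<1$ and $\kappa<\infty$. Let $V=[X_1+g(\varphi)X_2]$, and let $p(\cdot|\varphi)$ be its conditional probability mass function. For almost every $\mathbf x$, the quantities
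$$\eta(\mathbf x)=\mathbb E[-\log p(V|\varphi)\mid\mathbf X=\mathbf x],\qquad\kappa(\mathbf x)=D(P_{\varphi|\mathbf X=\mathbf x}\,\|\,\mu)$$
are finite. Their means are $H(V|\varphi)$ and $\kappa$. Define the positive integers
$$s_1=\lfloor(1+\varepsilon)\eta(\mathbf x)\rfloor+1,\qquad s_2=\lceil2(\kappa(\mathbf x)+1)/\varepsilon\rceil .$$

The set $\mathcal E_\varphi=\{y:p(y|\varphi)\ge2^{-s_1}\}$ has at most $2^{s_1}$ elements. By Markov's inequality,
$$\Pr(V\in\mathcal E_\varphi\mid\mathbf X=\mathbf x)\ge\frac{\varepsilon}{1+\varepsilon}\ge\frac\varepsilon2 .$$
For any law $\pi$ and event $E$, we have $D(\pi\|\mu)\ge\pi(E)\log(1/\mu(E))-1$. Hence
$$\mu\{\varphi:[x_1+g(\varphi)x_2]\in\mathcal E_\varphi\}\ge2^{-s_2}.$$

By Lem. 13, $[\Lambda\mathbf x]$ takes at most $P^\varepsilon\,\Gamma\,2^{s_1+Ks_2}$ values on the set of $\mathbf x$ with given $(s_1,s_2)$. Therefore
$$H([\Lambda\mathbf X])\le H(s_1)+H(s_2)+\mathbb E s_1+K\,\mathbb Es_2+\log\Gamma+2\varepsilon L .$$
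Here $\mathbb Es_1\le(1+\varepsilon)H(V|\varphi)+1$ and $H(V|\varphi)\le2L+O(1)$, so $H(s_1)=O(\log L)$. Also $H(s_2)\le\mathbb Es_2\le2(\kappa+1)/\varepsilon+1$. For large $P$, this proves the claim with $5\varepsilon$ in place of $\varepsilon$. ∎

*Summing over time.* We use a telescoping sum, as in [8]. Let $\varphi^n$ be the sequence of larger errors of receiver $k$, and let $\mathbf G'$ collect all the other errors. Write $\bar M_{kt}=[M_{kt}]_{\sigma_t}$, and similarly for $j$. Define
$$\Phi_t=H(\bar M_k^t,\bar M_{j,t+1}^n\mid T_k,\mathbf G',\varphi^t),\qquad C_t=(T_k,\mathbf G',\varphi^{t-1},\bar M_k^{t-1},\bar M_{j,t+1}^n).$$
Then $\Phi_0\ge H(\bar M_j^n|T_k,\mathbf G)$ and $\Phi_n=H(\bar M_k^n|T_k,\mathbf G)$. By the chain rule,
$$\Phi_{t-1}-\Phi_t=I(\bar M_k^{t-1},\bar M_{j,t+1}^n;\varphi_t\mid T_k,\mathbf G',\varphi^{t-1})+H(\bar M_{jt}|C_t)-H(\bar M_{kt}|C_t,\varphi_t). \tag{15}$$

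Put $\kappa_t=I(\varphi_t;\omega,\Xi,\mathbf G',\varphi^{t-1})$. The error $\varphi_t$ is independent of $(\omega,\mathbf G',\varphi^{t-1})$, so
$$\sum_t\kappa_t=I(\varphi^n;\Xi\mid\omega,\mathbf G')\le\log J .$$
The pair $(C_t,\mathbf X_t)$ is a function of $(\omega,\Xi,\mathbf G',\varphi^{t-1})$. Hence both $I(\varphi_t;C_t,\mathbf X_t)$ and the mutual information in (15) are at most $\kappa_t$.

Given $C_t$, the vector $2^{-\sigma_t}\mathbf X_t$ lies in a known cube of side $2^h$, where $h=\rho_{kt}-\sigma_t$. If $h=0$, the conditional entropy of $\bar M_{jt}$ is $O(1)$. Otherwise, apply Lem. 14 to the conditional law. We take $\Lambda\mathbf x=x_1+G_{jt}x_2$ in the BC and $\Lambda\mathbf x=x_2$ in the DPC. The DPC with $\alpha>\beta$ is the special case.

Since $\varphi_t$ has the law $\mu$, the divergence in Lem. 14 averages to $I(\varphi_t;C_t,\mathbf X_t)\le\kappa_t$. Summing (15) gives, for large $P$,
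$$\Phi_0-\Phi_n\le\mathbb E\sum_t\chi_k(\rho_{kt}-\sigma_t)+n\varepsilon L+(K'+1)\log J,$$
with $2\ell$ in place of $\chi_k$ in the special case. Now $\log J=O(n\log L)$ and $\varepsilon$ is arbitrary. Adding $H(T_k|\mathbf G)$ to both conditional entropies proves Lem. 5. ∎

### C. Proof of Th. 10

Fix admissible values $(y_1,y_2)$. Send $\mathbf X=c(\mathbf V_0+\mathbf V_1+\mathbf V_2)$, where $c>0$ is a small constant and
$$\mathbf V_0=(\sqrt P\,\zeta_0,\,0),\qquad \mathbf V_j=P^{a_k/2}\zeta_j\,(-\hat g_k,\,1)+\mathbf V_j' .$$
The variables $\zeta_0,\zeta_1,\zeta_2$ are independent $\mathcal{CN}(0,1)$. If $y_k=0$, set $\mathbf V_j'=0$. Otherwise, take further independent real variables $u\sim\mathcal N(0,P^{y_k})$ and $v\sim\mathcal N(0,P^{a_k+y_k})$, and set
$$\mathbf V_j'=\begin{cases}\Big(\dfrac{u+iv}2,\ \dfrac{u-iv}{2\hat g_k}\Big),&\alpha_k<\beta_k,\\[3mm]\Big(u-v,\ \dfrac v{\hat g_k}\Big),&\alpha_k>\beta_k.\end{cases}$$
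Since $a_k+y_k\le b_k\le1$, the power constraint holds.

*Interference at receiver $k$.* The first part of $\mathbf V_j$ arrives with bounded power, because $|G_k-\hat g_k|=O(P^{-a_k/2})$. For $\mathbf V_j'$, setting the smaller error to zero changes the received signal by a term of power $O(P^{a_k+y_k-b_k})=O(1)$. In the two cases, what remains is
$$e^{i\theta/2}\big(u\cos\tfrac\theta2+v\sin\tfrac\theta2\big)\qquad\text{or}\qquad u+(e^A-1)v .$$
Given $G_k$, this signal lies on a real line and has power $O(P^{y_k})$.

In an orthonormal basis depending on $G_k$, the real covariance of interference plus noise is thus at most a constant times $\mathrm{diag}(P^{y_k},1)$. All signals are Gaussian given $G_k$, so
$$I(\mathbf V_0,\mathbf V_k;Y_k|G_k)\ge(2-y_k)L-O(1). \tag{16}$$

*Use of general position.* Put $r=G_j/\hat g_k$. The quantities $|1-|r|^2|$, $|\mathrm{Im}\,r|$ and $|1-r|$ are bounded, and their logarithms have means bounded below.

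To see this, note that the zeros of each of the first two quantities are governed by a single error. If that error has a positive exponent, it tends to zero, and general position keeps the quantity away from zero. If the exponent is zero, the error has a fixed uniform law and the zeros are simple, so the logarithm is integrable. The third quantity is at least $|1-|r||$.

*Private rate of user $j$.* Suppose first that $y_k=0$. Then $\mathbf V_j$ arrives as a circularly symmetric signal of power $\asymp|1-r|^2P^{a_k}$. Against a covariance of order at most $\mathrm{diag}(P^{y_j},1)$, it supports the rate
$$\big(a_k+(a_k-y_j)^+\big)L-O(1).$$

Suppose now that $y_k>0$. Then $y_j=0$, so the interference at receiver $j$ has bounded power. Let $B$ be the real $2\times2$ matrix taking $(u,v)$ to the received image of $\mathbf V_j'$. Its norm is bounded. Its determinant is $(1-|r|^2)/4$ in the first case and $\mathrm{Im}\,r$ in the second.

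Since $BB^{\mathsf T}$ is at most a constant times the identity, the received covariance of $\mathbf V_j$ is at least a constant times
$$|1-r|^2\,B\,\mathrm{diag}\big(P^{\max\{a_k,y_k\}},\,P^{a_k+y_k}\big)\,B^{\mathsf T}.$$
Taking the determinant gives the rate $(\max\{a_k,y_k\}+a_k+y_k)L-O(1)$.

Both cases can be written as
$$I(\mathbf V_j;Y_j|\mathbf V_0,G_j)\ge\big(2a_k+y_k+(y_k-a_k)^+-\min\{y_j,a_k\}\big)L-O(1). \tag{17}$$

Average (16) and (17) over a finitely supported law of $(y_1,y_2)$ and insert them in Th. 2. After division by $2L$, the bound (16) gives (5), and the sum of (16) and (17) gives (6). ∎
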